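\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Matrix Directed Polymer at Large $N$, Repelling Paths and the Gross--Pitaevskii Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The matrix Kesten recursion arose from an attempt to define a directed polymer whose weights are positive $N\times N$ matrices. We solve this polymer at large $N$ on an arbitrary layered graph. The weights are real or complex, rotationally invariant, and have prescribed eigenvalues bounded away from $0$ and $\infty$. The characteristic polynomial of the partition function is governed by a convex minimization over path measures. For a polymer of length $t$, the error per eigenvalue is $O((t+\log N)/N)$ on every graph. As $N\to\infty$, the reciprocal of the $\cS$-transform becomes the partition function of one scalar polymer in a deterministic, self-consistent potential. We deduce the large-time behavior for the lazy walk on $\mathbb Z^d$, with noise of spectral mean $1$ and variance $v>0$. For $d=1$ and $N\gg t^{2/3}$, the logarithm of the eigenvalue of rank $qN$, $0<q<1$, is asymptotic to $-(3\pi vq/4)^{2/3}t^{1/3}$. For $d=2$ and $N\gg t/\log t$, this eigenvalue decays as a power of $t$, whose exponent is the chemical potential of a trapped Gross--Pitaevskii gas with coupling $4vq$. For $d\ge3$ and any strength of the noise, the partition function converges once $N$ is large enough, and the limits $t\to\infty$ and $N\to\infty$ commute.
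\end{abstract}

\maketitle

\section{Introduction}

Sums over paths of products of random weights describe pinned interfaces, growing surfaces, migrating populations and the exchange of wealth. They are studied under the name of directed polymers. It is natural to ask what becomes of their theory when the weights no longer commute. Gauti\'e, Bouchaud and Le Doussal \cite{GBL} gave this question as their motivation for the matrix Kesten recursion
\begin{equation}\label{kesten}
Z_{n}=\sqrt{\epsilon I+Z_{n-1}}\;\xi_n\,\sqrt{\epsilon I+Z_{n-1}},
\end{equation}
which is the one-site, mean-field version of the problem. At large $N$ they obtained a closed equation for the $\cS$-transform of $Z_n$.

Here we obtain the corresponding solution for the polymer itself, on any layered graph, and use it to find the growth of the spectrum in each dimension. The difficulty is that partition functions at different sites are built from the same noise. They are not free from one another, so free convolution cannot be iterated as it can for \eqref{kesten}.

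\subsection{Overview of scalar and matrix models}

For the scalar polymer on $\mathbb Z^d$ we refer to \cite{Comets}. In $d=1,2$, the partition function divided by its mean decays exponentially for any nontrivial disorder. In $d\ge3$ it has a positive limit when the disorder is weak \cite{Bolthausen}. In $d=1$ the free energy of solvable models fluctuates on the Kardar--Parisi--Zhang (KPZ) scale $t^{1/3}$ \cite{Sepp}. On the complete graph one recovers the model of Bouchaud and M\'ezard \cite{BM}.

Matrix polymers have mostly been studied in one dimension, at fixed $N$, with special noise. O'Connell \cite{OC} introduced a Brownian model, and Arista, Bisi and O'Connell \cite{ABO} a model with inverse-Wishart weights. Krajenbrink and Le Doussal \cite{KL} introduced a matrix stochastic heat equation, found its invariant measure and showed that its weak-noise theory is integrable. Barraquand and Ouyang \cite{BO} constructed stationary measures for the inverse-Wishart model and conjectured a law of large numbers. The one-site problem at large $N$ has been developed into a theory of free perpetuities \cite{BKS,KS,LBK}. We know of no earlier solution at large $N$ in the presence of a spatial dimension.

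\subsection{Definition of the matrix directed polymer}

A layered graph of length $t\ge1$ consists of finite sets $\mathcal X_0,\dots,\mathcal X_t$, initial weights $w_0(x)\ge0$ on $\mathcal X_0$, and weights $w_n(x,y)\ge0$ on $\mathcal X_{n-1}\times\mathcal X_n$. A path $\pi=(\pi_0,\dots,\pi_t)$ has weight
\[
w(\pi)=w_0(\pi_0)\prod_{n=1}^tw_n(\pi_{n-1},\pi_n).
\]
We consider only paths of positive weight, and assume that there is at least one.

Fix $L\ge1$ and let $N\ge3$. The noise at site $(n,x)$, $n\ge1$, is
\[
\xi_{n,x}=U_{n,x}D_{n,x}U_{n,x}^\dagger .
\]
The $U_{n,x}$ are independent Haar orthogonal ($\beta=1$) or Haar unitary ($\beta=2$) matrices. The $D_{n,x}$ are deterministic diagonal matrices with entries in $[1/L,L]$, and $\nu_{n,x}$ denotes their spectral measure. Starting from $Z_0(x)=w_0(x)I$, we set
\begin{equation}\label{model}
Y_n(y)=\sum_xZ_{n-1}(x)\,w_n(x,y),\qquad
Z_n(y)=\sqrt{Y_n(y)}\;\xi_{n,y}\sqrt{Y_n(y)} .
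\end{equation}
This is the update rule of \cite{GBL,ABO}. The partition function is the positive definite matrix $Z=\sum_yZ_t(y)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$.

For a probability measure $\nu$ on $(0,\infty)$ and $0<q<1$, define $z(q)>0$, the $\cS$-transform and its logarithmic primitive by
\begin{equation}\label{defS}
\int\frac{z\lambda}{1+z\lambda}\,d\nu(\lambda)=q,\qquad
\cS_\nu(-q)=\frac{1-q}{q}\,z(q),\qquad
\Lambda_\nu(q)=\int_0^q\log\cS_\nu(-u)\,du .
\end{equation}
We write $\cS_{n,x}$ and $\Lambda_{n,x}$ when $\nu=\nu_{n,x}$. For a matrix $A$, let $e_k(A)$ be the $k$-th elementary symmetric polynomial of its eigenvalues, and let $\bar e_k(A)=e_k(A)/\binom Nk$.

For a probability measure $\mu$ on paths, put $\mu_n(x)=\mu(\pi_n=x)$ and $\KL(\mu|w)=\sum_\pi\mu(\pi)\log[\mu(\pi)/w(\pi)]$. The central object of the paper is
\begin{equation}\label{F}
F(q)=\min_\mu\Big\{q\,\KL(\mu|w)+\sum_{n=1}^t\sum_x\Lambda_{n,x}\big(q\,\mu_n(x)\big)\Big\},\qquad 0\le q\le1 .
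\end{equation}
Each $\Lambda_{n,x}$ is convex. Thus \eqref{F} is the free energy of a gas of polymers, of total mass $q$, which repel each other when they meet.

\subsection{Main results}

\begin{theorem}\label{T1}
There is a constant $C$, depending only on $L$, such that for every layered graph, every $N\ge3$ and every $r>0$, with probability at least $1-2Ne^{-r}$,
\[
\max_{1\le k\le N}\big|\log\bar e_k(Z)+NF(k/N)\big|\le Ct+r .
\]
\end{theorem}

The bound does not involve the number of sites or the weights $w$. This will allow $t$ to grow with $N$.

\begin{theorem}\label{T2}
Fix the graph and $L$. Let $N\to\infty$, assume that each $\nu_{n,x}$ converges weakly, and define $\cS_{n,x}$ and $F$ from the limits. Then the spectral measure of $Z$ converges almost surely to a measure $\nu_Z$, characterized by $\Lambda_{\nu_Z}=F$. For each $0<q<1$ there is exactly one probability measure $\mu$ on paths such that
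\begin{equation}\label{sc}
\mu(\pi)=\frac{w(\pi)}{\mathcal Z(q)}\prod_{n=1}^t\frac1{\cS_{n,\pi_n}\big(-q\,\mu_n(\pi_n)\big)},
\end{equation}
where $\mathcal Z(q)$ is the normalization, and
\[
\cS_{\nu_Z}(-q)=1/\mathcal Z(q).
\]
\end{theorem}

We now turn to the lattice $\mathbb Z^d$. Let $w$ be the law $P$ of the lazy walk $(X_n)$ started at the origin, which stays in place with probability $1/2$ and otherwise moves to a uniformly chosen neighbor. We write $Z_t=\sum_xZ_t(x)$ and $F_t$ for \eqref{F}. All sites carry the same spectral measure $\nu_N$, normalized to have mean $1$, so that $\E Z_t=I$.

In $d=2$ the answer involves the Gross--Pitaevskii energy
\begin{equation}\label{GP}
\alpha(\gamma)=\min_{\int\psi^2=1}\int_{\mathbb R^2}\Big(\frac12|\nabla\psi|^2+\frac{|y|^2}{8}\psi^2+\frac\gamma2\psi^4\Big)dy-\frac12,\qquad\gamma\ge0 .
\end{equation}
We use the following standard facts \cite{LSY}. There is a unique positive minimizer $\psi_\gamma$. It is smooth and radial, decays at infinity, and solves
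\begin{equation}\label{GPE}
\Big(-\frac12\nabla^2+\frac{|y|^2}8-\frac12+\gamma\psi_\gamma^2\Big)\psi_\gamma=\theta(\gamma)\,\psi_\gamma,
\qquad
\theta(\gamma)=\alpha(\gamma)+\frac\gamma2\int\psi_\gamma^4=\frac{d}{d\gamma}\big[\gamma\alpha(\gamma)\big].
\end{equation}
The chemical potential $\theta$ is strictly increasing, with $\theta(0)=0$.

\begin{theorem}\label{T3}
Fix $L$, and assume that the variance of $\nu_N$ tends to $v>0$. The following limits hold in probability, for every fixed $0<q<1$.

(a) If $d=1$, $t\to\infty$ and $N/t^{2/3}\to\infty$, then
\[
-\frac{\log\lambda_{\lceil qN\rceil}}{t^{1/3}}\to\Big(\frac{3\pi vq}4\Big)^{2/3},\qquad
-\frac{\log\det Z_t}{Nt^{1/3}}\to\frac35\Big(\frac{3\pi v}4\Big)^{2/3}.
\]

(b) If $d=2$, $t\to\infty$ and $N\log t/t\to\infty$, then
\[
-\frac{\log\lambda_{\lceil qN\rceil}}{\log t}\to\theta(4vq),\qquad
-\frac{\log\det Z_t}{N\log t}\to\alpha(4v).
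\]

(c) Let $d\ge3$, and assume that $\nu_N$ converges weakly. For $N\ge N_0(d,L)$, the matrix $Z_t$ converges almost surely and in $L^2$ to a matrix $Z_\infty$. As $N\to\infty$, the spectral measure of $Z_\infty$ converges to $\nu_\infty=\lim_{t\to\infty}\nu_{Z_t}$, where $\nu_{Z_t}$ is the limit given by Theorem \ref{T2}. The measure $\nu_\infty$ has mean $1$, variance $v\sum_{n\ge1}P(X_{2n}=0)$, and $\int|\log\lambda|\,d\nu_\infty<\infty$. In particular it has no atom at $0$.
\end{theorem}

In $d=1$ the KPZ exponent $1/3$ therefore describes the width of a deterministic spectrum, whose density has a square-root shape. In $d=2$ there is a continuous family of exponents. In both cases the noise enters only through its variance. In $d\ge3$ no fixed noise leads to strong disorder at large $N$. We do not claim that the ranges of $N$ in (a) and (b) are optimal.

\subsection{Outline}

In Section \ref{finite} we compute the expected characteristic polynomial exactly and prove Theorem \ref{T1}. Section \ref{large} proves Theorem \ref{T2} and treats the Kesten recursion and the complete graph. Section \ref{lattice} proves Theorem \ref{T3}. Section \ref{links} discusses connections with earlier work. Two lemmas are proved in the appendices. The letters $C,c$ denote positive constants, which in Section \ref{finite} and Appendix \ref{appA} depend only on $L$.

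\section{Finite $N$: characteristic polynomial and repelling paths}\label{finite}

We need the following facts about a single matrix. They are proved in Appendix \ref{appA}.

\begin{lemma}\label{LS}
Let $\nu$ be a probability measure on $[1/L,L]$.

(i) The function $\Lambda_\nu$ extends to $[0,1]$, with $|\Lambda_\nu'|\le\log L$, $0\le\Lambda_\nu''\le C$ and $\Lambda_\nu(1)=-\int\log\lambda\,d\nu$. It determines $\nu$, and it depends continuously on $\nu$ in the uniform norm.

(ii) If $\nu$ has mean $1$ and variance $v$, then $\Lambda_\nu'(0)=0$ and $|\Lambda_\nu''(q)-v|\le Cq$.

(iii) If $\nu$ is the spectral measure of an $N\times N$ Hermitian matrix $A$, then for $0\le m\le N$,
\[
0\le\log\bar e_m(A)+N\Lambda_\nu(m/N)\le Cm/N .
\]
\end{lemma}

\subsection{Expected characteristic polynomial}

Although \eqref{model} is not a sum over paths, its expected characteristic polynomial is one.

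\begin{proposition}\label{replica}
For $1\le k\le N$,
\begin{equation}\label{rep}
\E\,\bar e_k(Z)=\sum_{\pi^1,\dots,\pi^k}\ \prod_{j=1}^kw(\pi^j)\ \prod_{n=1}^t\prod_x\bar e_{m_{n,x}}(D_{n,x}),
\end{equation}
where $m_{n,x}$ is the number of indices $j$ with $\pi^j_n=x$.
\end{proposition}

\begin{proof}
The matrix $\wedge^m\xi$ of $m\times m$ minors of $\xi=UDU^\dagger$ has expectation $\bar e_m(D)\,\mathrm{Id}$. Indeed, conjugation by diagonal sign matrices shows that the off-diagonal entries have mean zero. Conjugation by permutations shows that the diagonal entries have the same mean. The trace is $e_m(D)$.

Consider the homogeneous polynomial $g_n(u)=e_k\big(\sum_yu_yZ_n(y)\big)$. Let $B$ be the block row matrix $(\sqrt{Y_n(y)})_y$, and let $\Xi(u)=\bigoplus_yu_y\xi_{n,y}$. Then
\begin{equation}\label{wedge}
g_n(u)=e_k\big(B\,\Xi(u)B^\dagger\big)=\tr\big[\wedge^k\Xi(u)\ \wedge^k(B^\dagger B)\big].
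\end{equation}
The $k$-th exterior power of a direct sum splits into orthogonal summands, indexed by the occupation numbers $m=(m_y)$ with $\sum_ym_y=k$. On the summand $m$, the operator $\wedge^k\Xi(u)$ acts as $u^m\bigotimes_y\wedge^{m_y}\xi_{n,y}$, where $u^m=\prod_yu_y^{m_y}$. Its expectation is $u^m\prod_y\bar e_{m_y}(D_{n,y})$ times the identity.

Let $\mathcal F_n$ be the $\sigma$-field generated by the noise up to time $n$. Comparing with the case $\xi_{n,y}=I$, we obtain
\begin{equation}\label{transfer}
\E[g_n\,|\,\mathcal F_{n-1}]=T_ng_{n-1}.
\end{equation}
Here the linear operator $T_n$ first substitutes $u_x\mapsto\sum_yw_n(x,y)u_y$, and then multiplies the coefficient of $u^m$ by $\prod_y\bar e_{m_y}(D_{n,y})$.

Initially $g_0(u)=\binom Nk(\sum_xw_0(x)u_x)^k$. Each substitution extends each of $k$ labelled paths by one step. Iterating \eqref{transfer} and setting all $u_y=1$ gives \eqref{rep}.
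\end{proof}

\subsection{Reduction to a single path}

Fix $q\in(0,1]$. The functional in \eqref{F} is strictly convex, so it has a unique minimizer $\mu$. The entropy has infinite slope at the boundary of the simplex, while the other term has bounded gradient. Hence $\mu$ charges every path. It is characterized by the Euler--Lagrange equation
\begin{equation}\label{EL}
\mu(\pi)=\frac{w(\pi)}{\mathcal Z(q)}\,e^{-\sum_nV_n(\pi_n)},\qquad V_n(x)=\Lambda_{n,x}'\big(q\mu_n(x)\big),
\end{equation}
which is \eqref{sc}. Averaging the logarithm of \eqref{EL} with respect to $\mu$ gives
\begin{equation}\label{logZ}
-\log\mathcal Z(q)=\KL(\mu|w)+\sum_{n,x}V_n(x)\mu_n(x).
\end{equation}

We claim that, for $q=k/N$,
\begin{equation}\label{annealed}
\big|\log\E\,\bar e_k(Z)+NF(q)\big|\le Ct .
\end{equation}
For the upper bound, Lemma \ref{LS}(iii) and the convexity of $\Lambda_{n,x}$ give
\[
\log\bar e_m(D_{n,x})\le-N\Lambda_{n,x}\big(q\mu_n(x)\big)-V_n(x)\big(m-k\mu_n(x)\big)+Cm/N .
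\]
Insert this in \eqref{rep}, and note that $\sum_{n,x}m_{n,x}=kt\le Nt$. The sum over the $k$ paths now factorizes, and
\[
\log\E\,\bar e_k(Z)\le k\log\mathcal Z(q)+k\sum_{n,x}V_n(x)\mu_n(x)-N\sum_{n,x}\Lambda_{n,x}\big(q\mu_n(x)\big)+Ct .
\]
By \eqref{logZ}, the right side equals $-NF(q)+Ct$.

For the lower bound, write \eqref{rep} as an expectation over $k$ independent paths of law $\mu$. Jensen's inequality and Lemma \ref{LS}(iii) give
\[
\log\E\,\bar e_k(Z)\ge-k\,\KL(\mu|w)-N\sum_{n,x}\E\,\Lambda_{n,x}(m_{n,x}/N).
\]
Here $m_{n,x}$ is binomial, with mean $k\mu_n(x)$ and variance at most $k\mu_n(x)$. Since $\Lambda''_{n,x}\le C$, we have
\[
N\,\E\,\Lambda_{n,x}(m_{n,x}/N)\le N\Lambda_{n,x}\big(q\mu_n(x)\big)+C\mu_n(x).
\]
Summing over $n$ and $x$ proves \eqref{annealed}.

\subsection{From the mean to typical values}

We use concentration of Haar measure in the following form \cite[Ch.~5]{Meckes}. Equip a product of any number of copies of $SO(N)$ or $SU(N)$, $N\ge3$, with the product Hilbert--Schmidt metric. If $X$ is smooth and $|\nabla X|\le K$, then
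\begin{equation}\label{herbst}
\E\,e^{\pm(X-\E X)}\le e^{CK^2/N}.
\end{equation}
This follows from the logarithmic Sobolev inequality, its tensorization and Herbst's argument. Since $D_{n,x}$ is diagonal, taking $U_{n,x}$ in $SO(N)$ or $SU(N)$ does not change the law of $\xi_{n,x}$.

Consider the positive martingale $\mathcal M_n=\E[e_k(Z)|\mathcal F_n]$. The operators $T_n$ have nonnegative entries in the monomial basis. By \eqref{transfer}, $\mathcal M_n$ is therefore a combination of the coefficients of $g_n$, with deterministic nonnegative weights $c_m$. By \eqref{wedge},
\[
\mathcal M_n=\tr\big[Q\,\wedge^k\Xi\big],\qquad \Xi=\bigoplus_y\xi_{n,y},\qquad Q=\sum_mc_m\,\Pi_m\wedge^k(B^\dagger B)\,\Pi_m ,
\]
where $\Pi_m$ projects on the summand $m$. The matrix $Q$ is positive semidefinite and $\mathcal F_{n-1}$-measurable.

Perturb $U_{n,y}$ to $e^{sH_y}U_{n,y}$, with $H_y$ anti-Hermitian, and put $H=\bigoplus_yH_y$. To first order in $s$, the matrix $\Xi$ becomes $\Xi^{1/2}(I+sA)\Xi^{1/2}$, where
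\[
A=\Xi^{-1/2}H\,\Xi^{1/2}-\Xi^{1/2}H\,\Xi^{-1/2},\qquad A=A^\dagger,\qquad\|A\|_{\rm HS}\le2L\|H\|_{\rm HS}.
\]
Let $\hat A$ be the derivative of $\wedge^k(I+sA)$ at $s=0$. Each eigenvalue of $\hat A$ is a sum of $k$ eigenvalues of $A$ with distinct indices, so $\|\hat A\|_{\rm op}\le\sqrt k\,\|A\|_{\rm HS}$. Moreover,
\[
\frac{d}{ds}\log\mathcal M_n\Big|_{s=0}=\tr[\omega\hat A],\qquad
\omega=\frac{\wedge^k\Xi^{1/2}\;Q\;\wedge^k\Xi^{1/2}}{\mathcal M_n},
\]
and $\omega$ is positive semidefinite with trace $1$. Hence the gradient of $\log\mathcal M_n$ in the variables $(U_{n,y})_y$ has norm at most $2L\sqrt k$, whatever the past.

Applying \eqref{herbst} conditionally on $\mathcal F_{n-1}$, we find
\[
\E[\mathcal M_{n-1}/\mathcal M_n\,|\,\mathcal F_{n-1}]=\E[\mathcal M_n|\mathcal F_{n-1}]\;\E[\mathcal M_n^{-1}|\mathcal F_{n-1}]\le e^{C}.
\]
Thus $\E[\mathcal M_0/\mathcal M_t]\le e^{Ct}$, while $\E[\mathcal M_t/\mathcal M_0]=1$. By Markov's inequality,
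\[
\big|\log e_k(Z)-\log\E\,e_k(Z)\big|\le Ct+r
\]
with probability at least $1-2e^{-r}$. Together with \eqref{annealed} and a union bound over $k$, this proves Theorem \ref{T1}.\qed

\medskip
To pass to eigenvalues, note that $\bar e_k(Z)\le\lambda_1\cdots\lambda_k\le2^N\bar e_k(Z)$. On the event of Theorem \ref{T1} we therefore have, for all $k$,
\begin{equation}\label{top}
\Big|\frac1N\sum_{i=1}^k\log\lambda_i+F(k/N)\Big|\le\log2+\frac{Ct+r}{N}.
\end{equation}

\section{The large $N$ limit on a fixed graph}\label{large}

\subsection{Self-consistent equation for the $\cS$-transform}

We prove Theorem \ref{T2}. By Lemma \ref{LS}(i), the function \eqref{F} computed at finite $N$ converges uniformly to the function $F$ computed from the limiting measures. The spectrum of $Z$ lies in $[\bar wL^{-t},\bar wL^t]$, where $\bar w=\sum_\pi w(\pi)$. So Lemma \ref{LS}(iii) applies to $Z$ itself, with a constant depending on the graph.

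Take $r=3\log N$ in Theorem \ref{T1} and use the Borel--Cantelli lemma. Almost surely, the function $\Lambda$ of the spectral measure of $Z$ converges uniformly to $F$. Every limit point of these measures thus has $\Lambda=F$, and is determined by this property.

Existence and uniqueness in \eqref{sc} were shown with \eqref{EL}. Since the minimizer is unique, $F$ can be differentiated with the minimizer held fixed. The derivative is the right side of \eqref{logZ}. Hence $\log\cS_{\nu_Z}(-q)=F'(q)=-\log\mathcal Z(q)$.\qed

\subsection{Back to the Kesten recursion and the complete graph}

The recursion \eqref{kesten} with $Z_0=0$ is a graph with two sites per layer. Site $0$ has no noise and carries the identity. It feeds site $1$ with weight $\epsilon$, and paths must end at site $1$. Let $p=\mu_{t-1}(1)$. Conditioned on $\pi_{t-1}=1$, the measure $\mu$ solves \eqref{sc} for $t-1$ steps, with $qp$ in place of $q$. Theorem \ref{T2} gives
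\[
\frac{\cS_\xi(-q)}{\cS_{Z_t}(-q)}=\epsilon+\frac1{\cS_{Z_{t-1}}(-qp)},\qquad p=1-\epsilon\,\frac{\cS_{Z_t}(-q)}{\cS_\xi(-q)} .
\]
This is the recursion found in \cite{GBL}. The shifted argument which appears there is now seen to be the mass of polymers that are still in the disordered region.

Next take $K$ sites per layer, $w_0=1/K$, doubly stochastic $w_n$, and the same noise $\nu$ at every site. This includes the matrix version of the Bouchaud--M\'ezard model. The choice $\mu=w$ minimizes both terms of \eqref{F}, the second by convexity. So $F(q)=tK\Lambda_\nu(q/K)$. Using \eqref{top} with $r=t$, we obtain at fixed $N$, almost surely,
\[
\limsup_{t\to\infty}\Big|\frac1{Nt}\sum_{i=1}^k\log\lambda_i+K\Lambda_\nu\Big(\frac k{NK}\Big)\Big|\le\frac CN .
\]
At large $N$ the Lyapunov spectrum is thus $q\mapsto-\log\cS_\nu(-q/K)$, for any doubly stochastic hopping. For $K=1$ this is the known formula for products of free operators \cite{Kargin,Tucci}.

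\section{Large-time limit on the lattice}\label{lattice}

\subsection{Asymptotics of the variational problem}

Let $\kappa=1/(2d)$ be the variance of each coordinate of one step, and write $\Lambda=\Lambda_{\nu_N}$. In this section $v$ is the variance of $\nu_N$. Both $v$ and $q$ may vary along the limit, provided that they converge to positive values. By Lemma \ref{LS}, $\Lambda\ge0$ and $\Lambda(r)=vr^2/2+O(r^3)$. The conjugate function $\Lambda^*(V)=\max_{0\le r\le1}[rV-\Lambda(r)]$ therefore satisfies
\begin{equation}\label{conj}
0\le\Lambda^*(V)\le V\quad(V\ge0),\qquad \Lambda^*(V)\le(1+o(1))\frac{V^2}{2v}\quad(V\downarrow0).
\end{equation}

\begin{proposition}\label{asym}
Let $0<q\le1$. As $t\to\infty$,
\[
F_t(q)\sim\frac35\Big(\frac{3\pi v}4\Big)^{2/3}q^{5/3}\,t^{1/3}\quad(d=1),\qquad
F_t(q)\sim q\,\alpha(4vq)\log t\quad(d=2).
\]
\end{proposition}

Parts (a) and (b) of Theorem \ref{T3} follow. Put $a_t=t^{1/3}$ or $a_t=\log t$, and take $r=2\log N$ in \eqref{top}. The right side of \eqref{top} is then $o(a_t)$. The case $k=N$ gives the determinant. The piecewise linear functions $k/N\mapsto-(Na_t)^{-1}\sum_{i\le k}\log\lambda_i$ are convex, and they converge in probability to a differentiable limit. So their slopes converge to its derivative, which is $(3\pi vq/4)^{2/3}$ or $\theta(4vq)$.

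For the upper bounds in Proposition \ref{asym} we let a cloud of polymers spread with a fixed shape $f$ and a width $R(n)$. Call $f$ \emph{admissible} if it is a smooth positive probability density on $\mathbb R^d$, proportional to $e^{-|y|}$ outside a ball. The following lemma is proved in Appendix \ref{appB}.

\begin{lemma}\label{trial}
Let $f$ be admissible. Let $R\in C^2[1,t]$, which may depend on $t$, satisfy
\[
cs^{1/2}\le R(s)\le Cs^{2/3},\qquad|R'(s)|\le CR(s)/s,\qquad|R''(s)|\le CR(s)/s^2,
\]
with constants independent of $t$. Put $\delta_n=R(n)(\log n)^2/n$. Then
\begin{align*}
\frac{F_t(q)}q\le{}&(1+o(1))\sum_{n=1}^t\bigg\{\frac1{2\kappa}\int\Big|R'(n)y+\frac{\kappa\nabla\log f(y)}{2R(n)}\Big|^2f(y)\,dy+\frac{vq}{2R(n)^d}\int f^2\bigg\}\\
&+O\Big(\sqrt{\log t}+\sum_{n\le t}\delta_n^3\Big).
\end{align*}
\end{lemma}

\subsection{The case $d=1$: parabolic profile}

Put $a=3vq/(10\sqrt5)$. We must show that $F_t(q)/q\sim3(\pi^2a^2t/4)^{1/3}$, since this quantity equals $\frac35(3\pi vq/4)^{2/3}t^{1/3}$.

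\paragraph{Lower bound.}
Let $\mu$ be any measure on lattice paths. Let $b_n=\E_\mu[X_{n+1}-X_n|X_0,\dots,X_n]$ and $c_n=(\E_\mu b_n^2)^{1/2}\le1$. One step of the lazy walk has Laplace transform $\cosh^2(\tau/2)\le e^{\tau^2/4}$. So a step law with mean $b$ has relative entropy at least $b^2$. By the chain rule,
\[
\KL(\mu|P)\ge\sum_{n<t}c_n^2 .
\]
The process $X_n-\sum_{j<n}b_j$ is a martingale whose increments have variance at most $1$. Therefore
\[
(\E_\mu X_n^2)^{1/2}\le\sigma(n),\qquad\text{where}\quad\sigma(s)=\sqrt t+\int_0^sc_{\lfloor u\rfloor}\,du .
\]

At time $n$, use the test potential
\[
V(x)=\frac{3vq}{4R}\Big(1-\frac{x^2}{R^2}\Big)_+,\qquad R=\sqrt5\,\sigma(n)\ge\sqrt t .
\]
We have $\sum_xV(x)\mu_n(x)\ge3vq/(5R)$. By \eqref{conj}, $\sum_x\Lambda^*(V(x))\le(1+o(1))\,3vq^2/(10R)$, uniformly in $n$ and $\mu$. Since $\Lambda(r)\ge rV-\Lambda^*(V)$,
\[
\sum_x\Lambda\big(q\mu_n(x)\big)\ge(1-o(1))\frac{3vq^2}{10R}=(1-o(1))\frac{qa}{\sigma(n)} .
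\]
The relative change of $\sigma$ in one step is at most $t^{-1/2}$. Hence the functional in \eqref{F} is at least $(1-o(1))\,q\int_0^t(\sigma'^2+a/\sigma)\,ds$.

The function $\sigma$ is nondecreasing. With $\sigma_*=\sigma(t)$ we have
\[
\sigma'^2+\frac a\sigma\ge2\sigma'\sqrt{a\Big(\frac1\sigma-\frac1{\sigma_*}\Big)}+\frac a{\sigma_*}.
\]
Integrate this, using $\int_0^{\sigma_*}(1/\sigma-1/\sigma_*)^{1/2}d\sigma=\frac\pi2\sqrt{\sigma_*}$, and apply the arithmetic-geometric mean inequality:
\begin{equation}\label{calib}
\int_0^t\Big(\sigma'^2+\frac a\sigma\Big)ds\ge\pi\sqrt{a\sigma_*}+\frac{at}{\sigma_*}-4\sqrt{a\sigma(0)}\ge3\Big(\frac{\pi^2a^2t}4\Big)^{1/3}-4\sqrt{a\sigma(0)} .
\end{equation}
The last term is $O(t^{1/4})$, which proves the lower bound.

\paragraph{Upper bound.}
Now let $\sigma$ solve
\[
\sigma'=\sqrt{a(1/\sigma-1/\sigma_*)},\qquad\sigma(0)=0,\qquad\sigma_*=(2t\sqrt a/\pi)^{2/3}.
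\]
It reaches $\sigma_*$ at time $t$ and gives equality throughout \eqref{calib}. By scaling, $\sigma(s)\asymp s^{2/3}$ uniformly in $t$. Also $\sigma''=-a/(2\sigma^2)$. So $R=\sqrt5\,\sigma$ satisfies the hypotheses of Lemma \ref{trial}, and $\sum_n\delta_n^3=O(\log^7t)$.

The density $\frac34(1-y^2)_+$ has second moment $1/5$ and squared $L^2$ norm $3/5$. Given $\eta>0$, choose an admissible $f$ for which these two quantities are larger by at most a factor $1+\eta$. The terms of Lemma \ref{trial} that involve $\nabla\log f$ are $O(1/n)$. Hence
\[
\frac{F_t(q)}q\le(1+\eta)(1+o(1))\sum_{n=1}^t\Big(\sigma'(n)^2+\frac a{\sigma(n)}\Big)+O(\log^7t).
\]
The summand is decreasing in $n$, so the sum is at most the integral in \eqref{calib}. Letting $\eta\to0$ finishes the case $d=1$.

\subsection{The case $d=2$: Gross--Pitaevskii profile}

Put $\gamma=vq/\kappa=4vq$.

\paragraph{Upper bound.}
Take $R(s)=\sqrt{\kappa s}$ in Lemma \ref{trial}, so that $\sum_n\delta_n^3$ is bounded. The expression in braces equals
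\[
\frac1n\Big\{\frac18\int|y+\nabla\log f|^2f+\frac\gamma2\int f^2\Big\}.
\]
Expanding the square and using $\int y\cdot\nabla f=-2$, we find $1/n$ times the functional \eqref{GP} evaluated at $\psi=\sqrt f$.

Its infimum over admissible $f$ is $\alpha(\gamma)$. To see this, take a normalized $\psi\in C_c^\infty$ of nearly minimal energy, and let $f=(1-\eta)\psi^2+\eta f_0$ with $f_0$ admissible and $\eta$ small. The functional is convex in $f$, so the energy increases by at most $O(\eta)$. Thus $F_t(q)\le(1+o(1))\,q\,\alpha(\gamma)\log t$.

\paragraph{Lower bound.}
For any potential $V\ge0$, the inequality $\Lambda(r)\ge rV-\Lambda^*(V)$ and the Gibbs variational principle give
\begin{equation}\label{dual}
F_t(q)\ge-q\log\E_P\,e^{-\sum_{n=1}^tV(n,X_n)}-\sum_{n=1}^t\sum_x\Lambda^*\big(V(n,x)\big).
\end{equation}
Choose $V(s,x)=s^{-1}W(x/\sqrt{\kappa s})$, where $W\in C_c^\infty(\mathbb R^2)$ is radial, nonnegative and not zero. By \eqref{conj}, the last sum in \eqref{dual} is at most
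\[
(1+o(1))\,\frac{\kappa\log t}{2v}\int W^2 .
\]

Let $E=E(W)>0$ be the lowest eigenvalue of $-\frac12\nabla^2+\frac{|y|^2}8-\frac12+W$. Write the positive radial ground state as $\phi(y)e^{-|y|^2/4}$. Then
\[
\tfrac12\nabla^2\phi-\tfrac12y\cdot\nabla\phi+E\phi=W\phi .
\]
Outside a ball containing the support of $W$, this is Kummer's equation in the variable $\zeta=|y|^2/2$. Square integrability selects a positive multiple of the Tricomi function $U(-E,1,\zeta)$. This function is asymptotic to $\zeta^E$, and its $j$-th derivative is $O(\zeta^{E-j})$ \cite[\S\S13.2, 13.3, 13.7]{DLMF}. It follows that
\[
\phi\ge c,\qquad|\nabla^j\phi(y)|\le C(1+|y|)^{-j}\phi(y)\quad(j\le3).
\]

The function $\Phi(s,x)=s^E\phi(x/\sqrt{\kappa s})$ solves $\partial_s\Phi+\frac\kappa2\nabla^2\Phi=V\Phi$. The derivative bounds allow a Taylor expansion that is uniform in $x$, and it yields
\[
e^{-V(n,x)}\,\E_P\big[\Phi(n+1,X_{n+1})\,\big|\,X_n=x\big]\le(1+Cn^{-3/2})\,\Phi(n,x),\qquad n\ge1 .
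\]
Iterate this inequality. Since $\sum n^{-3/2}<\infty$ and $\Phi(t,\cdot)\ge ct^E$, we obtain
\[
\E_P\,e^{-\sum_{n=1}^tV(n,X_n)}\le Ct^{-E}.
\]
So \eqref{dual} gives
\[
\liminf_{t\to\infty}\frac{F_t(q)}{q\log t}\ge E(W)-\frac1{2\gamma}\int W^2 .
\]
Finally, let $W$ tend to $\gamma\psi_\gamma^2$, uniformly and in $L^2$. Because $\psi_\gamma$ is positive, it is the ground state of the linear operator in \eqref{GPE}. Hence $E(W)\to\theta(\gamma)$, and the right side tends to $\theta(\gamma)-\frac\gamma2\int\psi_\gamma^4=\alpha(\gamma)$. This completes the proof of Proposition \ref{asym}.\qed

\subsection{The case $d\ge3$: weak disorder}

We prove Theorem \ref{T3}(c). Let $\ell_t$ be the number of times $1\le n\le t$ at which two independent lazy walks coincide. By transience, $\ell_\infty$ has an exponential tail, and $\E\ell_\infty=\sum_{n\ge1}P(X_{2n}=0)$.

For a fixed unit vector $u$, equation \eqref{model} gives
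\[
u^\dagger Z_n(y)u=\big(u^\dagger Y_n(y)u\big)\,\big(\tilde u^\dagger\xi_{n,y}\tilde u\big),
\]
where $\tilde u$ is an $\mathcal F_{n-1}$-measurable unit vector. So $u^\dagger Z_tu$ is the partition function of a scalar polymer, with independent weights distributed as a diagonal entry of $\xi$.

For a Hermitian matrix $A$, the average of $(u^\dagger Au)^2$ over the unit sphere is
\[
\frac{\beta(\tr A)^2+2\tr A^2}{N(\beta N+2)} .
\]
Apply this to $\xi$ and to $Z_t$, and use Proposition \ref{replica} with $k=2$. We obtain
\begin{align*}
\frac{\E[\beta(\tr Z_t)^2+2\tr Z_t^2]}{N(\beta N+2)}&=\E\Big(1+\frac{2v}{\beta N+2}\Big)^{\ell_t},\\
\frac{\E[(\tr Z_t)^2-\tr Z_t^2]}{N(N-1)}&=\E\Big(1-\frac v{N-1}\Big)^{\ell_t}.
\end{align*}
For $N\ge N_0(d,L)$ we may expand both right sides, uniformly in $t$. Eliminating $(\tr Z_t)^2$ gives
\[
\frac1N\E\tr Z_t^2=1+v\,\E\ell_t+O(1/N).
\]

Since $\E\xi=I$, the process $Z_t$ is a martingale. It is bounded in $L^2$, so it converges almost surely and in $L^2$. For $t\le t'\le\infty$, orthogonality of the increments gives
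\[
\frac1N\E\tr(Z_{t'}-Z_t)^2=v\,\E(\ell_{t'}-\ell_t)+O(1/N).
\]
By the Hoffman--Wielandt inequality, the left side bounds the expected squared Wasserstein-2 distance between the two spectral measures. In combination with Theorem \ref{T2}, this has two consequences. The measures $\nu_{Z_t}$ converge in that distance to some $\nu_\infty$, and the spectral measure of $Z_\infty$ converges to $\nu_\infty$ in probability. The mean and variance of $\nu_\infty$ follow from the same estimates.

Finally, the choice $\mu=P$ in \eqref{F} gives
\[
-\int\log\lambda\,d\nu_{Z_t}=F_t(1)\le C\sum_{n=1}^t\sum_xP(X_n=x)^2\le C\,\E\ell_\infty .
\]
Since $\int\log^+\!\lambda\,d\nu_{Z_t}\le1$, Fatou's lemma shows that $\int|\log\lambda|\,d\nu_\infty<\infty$.\qed

\section{Links with finite free probability and weak-noise theory}\label{links}

\subsection{Finite free probability}

For two noise matrices in series or in parallel, Proposition \ref{replica} reduces to the finite free convolutions of Marcus, Spielman and Srivastava \cite{MSS}. An equation for the expected characteristic polynomial of the continuous Kesten process was obtained in \cite{GBL}, and perpetuities in finite free probability are studied in \cite{LBK}. What makes a general graph tractable is the polynomial $g_n$, which has one variable per site and so retains the correlations between sites.

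The asymptotic relation between the coefficients $\bar e_k$ and the $\cS$-transform is known \cite{AFPU,JKM}. Lemma \ref{LS}(iii) is a quantitative form of it. The factor $m/N$ in its error term is what removes the number of sites from Theorem \ref{T1}.

\subsection{Weak-noise theory}

Krajenbrink and Le Doussal \cite{KL} observed that one combination of second moments of the matrix stochastic heat equation evolves as two repelling bosons. Proposition \ref{replica} is a lattice counterpart for $k$ particles, and Theorem \ref{T1} shows that this repulsive sector describes typical samples at large $N$.

The right side of \eqref{dual} has the form of an optimal fluctuation problem for a negative moment of a scalar polymer. Accordingly, the parabolic cloud and the trajectory $\sigma(s)$ used in $d=1$ are familiar from the lower tail of the KPZ equation. They were found in \cite{KK,MKV,KMS}; see \cite{LT} for a rigorous treatment of that tail. The extremal property of the parabola behind our test potential goes back to \cite{HL}. In the scalar model these profiles describe rare samples, whereas here they give the typical eigenvalues.

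\section{Conclusion}

For bounded invariant noise, the matrix directed polymer at large $N$ is equivalent to a deterministic gas of repelling paths. The interaction of the gas is the primitive of the logarithm of the $\cS$-transform of the noise. This extends the free-probability equation of the matrix Kesten recursion to every layered graph. On $\mathbb Z^d$ it identifies $d=2$ as the critical dimension and gives the leading large-time behavior below, at and above it.

Several questions remain. In $d=1,2$ our asymptotics require $N$ to grow with $t$, and they do not settle the conjecture of \cite{BO} at fixed $N$. Comparison with the scalar polymer, whose noise has variance of order $1/N$ here, suggests that Theorem \ref{T3}(a) should persist down to $N\gg t^{1/3}$. We have also not treated the extreme eigenvalues, or noise with unbounded spectrum. For noise of infinite variance, $\Lambda$ is no longer quadratic at the origin, and we expect different exponents.

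\appendix

\section{The $\cS$-transform and elementary symmetric polynomials}\label{appA}

We prove Lemma \ref{LS}. Let $z=z(q)$ and $p(\lambda)=z\lambda/(1+z\lambda)$. Since $q$ is an average of $p$, we have $q=p(\lambda_*)$ for some $\lambda_*\in[1/L,L]$. Then $\cS_\nu(-q)=1/\lambda_*$, so $|\Lambda_\nu'|\le\log L$. With $x=\lambda/\lambda_*\in[L^{-2},L^2]$,
\begin{equation}\label{pq}
p=\frac{qx}{1-q+qx},\qquad p-q=\frac{q(1-q)(x-1)}{1-q+qx},\qquad p(1-p)=\frac{q(1-q)x}{(1-q+qx)^2}.
\end{equation}
Also $dq/d\log z=\int p(1-p)\,d\nu=q(1-q)-\int(p-q)^2d\nu$. Therefore
\[
\Lambda_\nu''(q)=\frac1{\int p(1-p)\,d\nu}-\frac1{q(1-q)}
=\frac{\int(x-1)^2(1-q+qx)^{-2}\,d\nu}{\int x\,(1-q+qx)^{-2}\,d\nu}\in[0,C].
\]
If $\nu$ has mean $1$, the relation $\int(p-q)\,d\nu=0$ gives $\lambda_*=1+O(q)$, and (ii) follows.

Let $h(q)=-q\log q-(1-q)\log(1-q)$. We have
\begin{equation}\label{leg}
\Lambda_\nu(q)=h(q)+q\log z-\int\log(1+z\lambda)\,d\nu,
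\end{equation}
because both sides vanish at $q=0$ and have the same derivative. Letting $q\to1$ gives the value of $\Lambda_\nu(1)$. The function $z(q)$ determines the Stieltjes transform of $\nu$ on the negative axis, hence $\nu$ itself. It depends continuously on $\nu$, and the functions $\Lambda_\nu$ are uniformly Lipschitz. This proves (i).

In (iii), the cases $m=0$ and $m=N$ are equalities. Otherwise put $q=m/N$, and let $p_1,\dots,p_N$ be the values of $p$ at the eigenvalues of $A$. Let $\varpi$ be the probability that a sum of independent Bernoulli variables with parameters $p_i$ equals its mean $m$. Let $\varpi_0$ be the same probability when all parameters equal $q$. Then
\[
e_m(A)=z^{-m}\det(I+zA)\,\varpi,\qquad\binom Nm=e^{Nh(q)}\varpi_0 .
\]
By \eqref{leg}, the quantity to be bounded is $\log(\varpi/\varpi_0)$.

Hoeffding's theorem \cite{Hoeffding} states that, for a given number of independent trials and a given mean, the probability of an integer interval containing the mean is smallest in the binomial case. So $\varpi\ge\varpi_0$. Stirling's formula gives $\varpi_0\ge c\,(Nq(1-q))^{-1/2}$.

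For the upper bound we use Fourier inversion on $[-\pi,\pi]$, together with
\[
|1+p(e^{i\tau}-1)|\le e^{-p(1-p)(1-\cos\tau)} .
\]
By \eqref{pq}, $\sum_ip_i(1-p_i)\ge cNq(1-q)$. Hence $\varpi\le C(Nq(1-q))^{-1/2}\le C\varpi_0$. This proves the claim when $q\ge1/(2L^2)$.

For smaller $q$ we have $p_i\le L^2q\le1/2$. Replace the factors $1+p_j(e^{i\tau}-1)$ one at a time by $\exp[p_j(e^{i\tau}-1)]$. This gives
\[
\Big|\prod_j\big(1+p_j(e^{i\tau}-1)\big)-e^{m(e^{i\tau}-1)}\Big|\le C\tau^2e^{-cm\tau^2}\sum_jp_j^2\le Cmq\,\tau^2e^{-cm\tau^2}.
\]
The same bound holds when all $p_j=q$. Integrating over $\tau$, we obtain $|\varpi-\varpi_0|\le Cq\,m^{-1/2}\le Cq\,\varpi_0$. This proves (iii).\qed

\section{Trial measures on the lattice}\label{appB}

We prove Lemma \ref{trial}. Constants may now depend on $d$, $L$, $f$ and the constants in the lemma. Put $n_0=\lceil\sqrt{\log t}\,\rceil$. Then $\delta_n\to0$ uniformly for $n\ge n_0$, and $1/R(n)\le C\delta_n$.

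\paragraph{An exact discrete flow.}
The density $\rho(s,x)=R(s)^{-d}f(x/R(s))$ solves $\partial_s\rho+\nabla\cdot(\rho u)=0$, with $u=xR'/R$. For $x\in\mathbb Z^d$, let $\rho_n(x)$ be the mass of $\rho(n,\cdot)$ in the unit cube centered at $x$. For each of the $2d$ unit lattice vectors $\mathbf e$, let $J_n(x,\mathbf e)$ be the flux of $\rho u$ from this cube into the cube at $x+\mathbf e$, during the time interval $[n,n+1]$. Define
\[
j_n(x,\mathbf e)=\frac\kappa4\big(\rho_n(x)+\rho_n(x+\mathbf e)\big)+\frac12J_n(x,\mathbf e),\qquad
j_n(x,0)=\rho_n(x)-\sum_{\mathbf e}j_n(x,\mathbf e).
\]
By the divergence theorem, the total inflow at $x$ is
\begin{equation}\label{inflow}
j_n(x,0)+\sum_{\mathbf e}j_n(x+\mathbf e,-\mathbf e)=\rho_n(x)-\sum_{\mathbf e}J_n(x,\mathbf e)=\rho_{n+1}(x).
\end{equation}

Let $G_n=\{x\in\mathbb Z^d:|x|\le R(n)(\log n)^2\}$. Suppose that $n\ge n_0$ and $|x|\le2R(n)(\log n)^2$, and put $y=x/R(n)$. The function $\log f$ has bounded first and second derivatives. Within bounded distance of $(n,x)$, the density $\rho$ therefore varies by a factor $1+O(\delta_n)$, and $u=R'(n)y+O(\delta_n^2)=O(\delta_n)$. Hence
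\[
\frac{J_n(x,\mathbf e)}{\rho_n(x)}=R'(n)\,y\cdot\mathbf e+O(\delta_n^2),\qquad
\frac{\rho_n(x+\mathbf e)}{\rho_n(x)}=1+\frac{\mathbf e\cdot\nabla\log f(y)}{R(n)}+O(\delta_n^2).
\]
With $b_n(y)=R'(n)y+\kappa\nabla\log f(y)/(2R(n))=O(\delta_n)$, this gives
\[
\frac{j_n(x,\mathbf e)}{\rho_n(x)}=\frac\kappa2\Big(1+\frac{b_n(y)\cdot\mathbf e}\kappa+O(\delta_n^2)\Big),\qquad
\frac{j_n(x,0)}{\rho_n(x)}=\frac12+O(\delta_n^2).
\]
For large $t$ these numbers are positive, so they define a step law. Its relative entropy with respect to the lazy step is $|b_n(y)|^2/(2\kappa)+O(\delta_n^3)$.

\paragraph{The path measure.}
Define $\hat\mu$ as follows. Draw $X_{n_0}$ from $\rho_{n_0}$ conditioned on $G_{n_0}$, and join it to the origin by a fixed path of $n_0$ steps. This is possible for large $t$, and its entropy cost is $O(n_0)$. From then on, use the step law $j_n(x,\cdot)/\rho_n(x)$ as long as the event
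\[
A_n=\{X_i\in G_i\text{ for }n_0\le i\le n\}
\]
holds. After it fails, use the lazy walk.

Let $K=1/\rho_{n_0}(G_{n_0})=1+o(1)$. All the fluxes into a site of $G_n$, or into a neighbor of such a site, are positive. Induction with \eqref{inflow} therefore gives
\[
\hat\mu(A_n,\,X_{n+1}=x)\le K\rho_{n+1}(x)\qquad\text{for all }x .
\]
Since $f$ has exponential tails,
\[
\eta:=1-\hat\mu(A_t)\le C\sum_{n\ge n_0}e^{-c(\log n)^2}=o(1).
\]
The chain rule gives
\[
\KL(\hat\mu|P)\le O(n_0)+K\sum_{n=n_0}^{t-1}\Big\{\frac1{2\kappa}\int|b_n|^2f+O(\delta_n^3)\Big\}.
\]
Here the sum over $x$ was replaced by an integral. The error is $O(\delta_n^3)$, because $b_n(x/R(n))$ varies by $O(\delta_n^2)$ across a unit cube.

Now let $\mu=\hat\mu(\,\cdot\,|A_t)$. Splitting the relative entropy over $A_t$ and its complement, we find
\[
(1-\eta)\,\KL(\mu|P)\le\KL(\hat\mu|P)+\log2 .
\]
For $n\ge n_0$ we have $\mu_n(x)\le(1+o(1))\rho_n(x)$, and this is uniformly small. By the Cauchy--Schwarz inequality, $\sum_x\rho_n(x)^2\le R(n)^{-d}\int f^2$. Lemma \ref{LS}(ii) then gives
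\[
\sum_x\Lambda\big(q\mu_n(x)\big)\le(1+o(1))\frac{vq^2}{2R(n)^d}\int f^2 .
\]
Each time $n<n_0$ contributes $O(1)$ to the interaction. Inserting $\mu$ in \eqref{F} proves the lemma.\qed

\end{document}
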